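# The Query Complexity of Private Outsourced Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many function evaluations are needed for *Bayesian optimization* (BO) when the optimizer receives only a differentially private release of the candidate inputs. Let $T_0$ be the non-private query complexity and $\sigma=1/(\epsilon l)$, where $\epsilon$ is the privacy parameter and $l$ the length-scale. For target regret above $\sigma$, the minimax complexity is $T_0+(\sigma T_0)^2$, unless exhaustive search is cheaper. Below $\sigma$, exhaustive search is optimal. Our algorithm applies to every dataset and every Lipschitz kernel, with no explicit dependence on the input dimension. Our lower bound uses the squared exponential kernel and covers every private release and every adaptive optimizer. A second message from the data holder removes the quadratic term. We also show that the release originally proposed for this problem is not differentially private.

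## 1 Introduction

The owner of a sensitive dataset often wants an outside party to decide which records deserve an expensive evaluation. Kharkovskii, Dai and Low (2020) formalized this task as *private outsourced BO*. A *curator* publishes a transformation of its $n$ inputs under *differential privacy* (DP). A *modeler* then requests noisy evaluations by row index and tries to find a nearly optimal row. Their PO-GP-UCB algorithm publishes a random projection, and its regret is analyzed under a diagonal dominance assumption. However, that projection does not satisfy DP (Section 3.1), and we know of no lower bound for the problem.

Other work addresses different parts of this task. In Kusner et al. (2015), the optimizer is trusted. Zhou and Tan (2021) protect the measurements while the candidates are public. Kenthapadi et al. (2013) and Stausholm (2021) give valid private projections, with guarantees on pairwise distances rather than regret. Posterior sampling is known to provide privacy (Wang et al., 2015), and Maciazek (2026) proves this for *Gaussian process* (GP) sample paths. There the training set is private, whereas here the points at which predictions are needed are private as well. The basic question therefore remains: *how many evaluations does private outsourcing cost?*

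We answer it up to logarithmic factors. Let $D$ bound the effective dimension of the dataset, so that $T_0=D/\eta^2$ is the non-private complexity of reaching simple regret $O(\eta)$. The private minimax complexity is

$$
T^*=\begin{cases}\tilde\Theta\big(\min\{\,n/\eta^2,\;T_0+(\sigma T_0)^2\,\}\big)&\text{if }\eta\ge\sigma\cdot\mathrm{polylog},\\[2pt] \tilde\Theta(n/\eta^2)&\text{if }\eta\le\sigma.\end{cases}\tag{1}
$$

For the upper bound, we split the GP predictor into spectral bands. Each band is the cross-covariance of a Gaussian pair whose samples are private. For the lower bound, we show that a private release says little about any one input in a typical direction. An inequality for noisy adaptive queries then shows that the modeler cannot steer toward the exceptional directions.

## 2 Notations and Preliminaries

**Problem Setting.** The curator holds $\mathcal X=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$. It publishes one randomized message $Z$ that depends only on $\mathcal X$. In iteration $t=1,\dots,T$, the modeler picks an index $i_t$ and receives $y_t=f(x_{i_t})+\mathcal N(0,1)$, with independent noise. It finally recommends an index $\hat\imath$, whose *simple regret* is $\max_i f(x_i)-f(x_{\hat\imath})$. As in Kharkovskii et al. (2020), privacy is required of $Z$ and not of the measurements. Theorem 5 protects both.

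**Differential Privacy.** Two datasets are *neighboring* if they differ in one input, by Euclidean distance at most $1$. The release is $(\epsilon,\delta)$-DP if $P_{\mathcal X}(Z\in O)\le e^\epsilon P_{\mathcal X'}(Z\in O)+\delta$ for all neighbors and all events $O$. We assume $\epsilon\le1$.

Let $R_\alpha$ denote Rényi divergence. Bounds on $R_\alpha$ between neighbors add under adaptive composition, and a total bound $\rho$ implies $(\rho+\log(1/\delta)/(\alpha-1),\delta)$-DP (Mironov, 2017).

**Gaussian Process.** The public kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ satisfies $k(x,x)\le1$, and $\|\phi(x)-\phi(x')\|\le\kappa$ whenever $\|x-x'\|\le1$. The *privacy scale* is
$$\sigma\triangleq\kappa/\epsilon .$$
For the *squared exponential* (SE) kernel $\exp(-\|x-x'\|^2/2l^2)$ we take $\kappa=1/l$. Unless stated otherwise, $f$ has norm at most $1$ in the reproducing kernel Hilbert space of $k$. We also treat $f\sim\mathcal{GP}(0,k)$.

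Let $K$ be the $n\times n$ kernel matrix. For an index set $S$ and noise variance $s^2$, the GP prediction matrix and posterior covariance are
$$H_s\triangleq K_{\cdot S}(K_{SS}+s^2I)^{-1},\qquad \Sigma_s\triangleq K-H_sK_{S\cdot}.$$
Fix an accuracy $\eta\le1$ and write $\tau_j(S)\triangleq(\Sigma_\eta)_{jj}/\eta^2$. This quantity does not increase as $S$ grows, and it is below $1$ when $j\in S$.

**Definition 1.** An index set $Q$ is *independent* if $\tau_i(Q\setminus\{i\})>1$ for every $i\in Q$. The *effective dimension* $D_\eta$ is the larger of $1$ and the maximum size of an independent set.

Let $\gamma_T\ge1$ be an upper bound on the maximum information gain from $T$ measurements (Srinivas et al., 2010).

**Lemma 1.**
(a) If $T\ge(3\gamma_T+1)\lceil\eta^{-2}\rceil$, then $D_\eta\le3\gamma_T$.
(b) For the SE kernel, if $\|x_i\|^2\le\eta l^2/2$ for all $i$, then $D_\eta\le3(d+1)$.

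For a failure probability $\beta\le1/4$, put $L\triangleq\log(n/(\eta\delta\beta))$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Omitted proofs are in Appendix A.

## 3 Outsourced Bayesian Optimization

### 3.1 Transformation via Posterior Samples

We first explain why a new transformation is needed.

**Proposition 1.** Algorithm 1 of Kharkovskii et al. (2020) is not $(\epsilon,\delta)$-DP for any $\epsilon$ and any $\delta<1$.

*Proof.* For $d=1$, both branches of that algorithm output a positive multiple of the centered data column times a Gaussian row vector. The datasets $(-1,0,1)$ and $(-1,\frac12,1)$ are neighbors. The second output row is always zero for the first and almost surely nonzero for the second. ∎

The argument in that paper compares Gaussian densities supported on different subspaces. The theorem of Blocki et al. (2012), which it adapts, projects on the other side of the data matrix and is unaffected.

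Our transformation is built from the following *pair at scale $s$*, with $V\in\mathbb R^S$ and $U\in\mathbb R^n$:
$$V\sim\mathcal N\big(0,\;s^4(K_{SS}+s^2I)^{-1}\big),\qquad U\mid V\sim\mathcal N\big(3H_{2s}V,\;\Sigma_s+s^2I\big).\tag{2}$$

**Lemma 2.** For every index set $S$:

(a) $\mathbb E[UV^\top]=s^2(H_s-H_{2s})$.

(b) $s^2+(\Sigma_s)_{jj}\le\operatorname{Var}U_j\le s^2+\frac{25}{16}(\Sigma_s)_{jj}$.

(c) If $\alpha>1$ and $s\ge48\alpha\kappa$, the laws of $(U,V)$ under neighboring datasets satisfy $R_\alpha\le720\alpha\kappa^2/s^2$.

By (a), the normalized cross-covariances telescope over dyadic scales. By (c), about $(s/\sigma)^2$ pairs can be published at scale $s$, whatever the sizes of $n$, $d$ and $S$.

### 3.2 The Curator Part

The constants $C_1,\dots,C_4$ are chosen sufficiently large, in that order. The algorithm is used when
$$\eta\ge C_4\,\sigma L^{5/2}.\tag{3}$$

**Algorithm 1 (The curator part)**

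1. Set $S\leftarrow\emptyset$, $\mathcal A\leftarrow\{1,\dots,n\}$ and $\nu\leftarrow1$.
2. While $|\mathcal A|>\nu$:
   - Draw $\nu$ indices uniformly from $\mathcal A$ with replacement, and add them to the set $S$.
   - Draw $\lceil C_1L\rceil$ independent pairs at scale $\eta$.
   - Remove from $\mathcal A$ each $j$ for which the average of $U_j^2$ is at most $3\eta^2$.
   - If more than half of $\mathcal A$ remains, double $\nu$.
3. Set $S\leftarrow S\cup\mathcal A$.
4. For $s=\eta,2\eta,4\eta,\dots$, up to the first value $s_{\max}\ge10n/\eta$, draw $r_s\triangleq\lfloor s^2/(C_2\sigma^2L^2)\rfloor$ independent pairs at scale $s$. Let $Z_s$ be the average of $UV^\top/s^2$ over them.
5. Release $S$ and the $n\times|S|$ matrix $Z=\sum_sZ_s$.

Step 2 privatizes the sample-and-discard idea of Clarkson (1995) and Cohen et al. (2015). The running time is polynomial in $n$, $1/\eta$, $1/\sigma$ and $L$.

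**Theorem 1.** Under (3), Algorithm 1 is $(\epsilon,\delta)$-DP.

**Lemma 3.** With probability at least $1-\beta/2$, we have $|S|\le CL^2D_\eta$ and $\tau_j(S)\le3$ for all $j$.

### 3.3 The Modeler Part

**Algorithm 2 (The modeler part)**

1. Query each index of $S$ exactly $N\triangleq\big\lceil C_3\big(L/\eta^2+\sigma^2L^3(|S|+L)/\eta^4\big)\big\rceil$ times.
2. Let $\bar y\in\mathbb R^S$ hold the averages, and recommend $\hat\imath\in\arg\max_j(Z\bar y)_j$.

Neither party needs to know $D_\eta$.

**Theorem 2.** Assume (3). For every dataset, with probability at least $1-\beta$, Algorithm 2 uses
$$T\le C\Big(L^3\frac{D_\eta}{\eta^2}+L^7\frac{\sigma^2D_\eta^2}{\eta^4}\Big)$$
queries and has simple regret at most $4\eta$. If instead $f\sim\mathcal{GP}(0,k)$, the same holds with regret at most $C(\eta\sqrt L+\sigma L^{7/2}\sqrt{D_\eta})$.

*Remark 1.* Given a budget $T$, take $\eta$ to be a large polylogarithmic multiple of the sum below. Lemma 1(a) and Theorem 2 give simple regret
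$$\tilde O\Big(\sqrt{\gamma_T/T}+\sqrt{\sigma\gamma_T}\;T^{-1/4}+\sigma\Big).$$
The first term is the non-private rate (Vakili et al., 2021). For $f\sim\mathcal{GP}(0,k)$, the bound becomes $\tilde O(\sqrt{\gamma_T/T}+\sigma\sqrt{\gamma_T})$.

### 3.4 Lower Bounds

In this section the release has arbitrary form, the modeler is fully adaptive, and computation is unrestricted.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Take the SE kernel with any length-scale. Let $\eta\le c$, $1/c\le D\le n$, $d\ge D$ and $\delta\le\epsilon/n^3$. Suppose that an $(\epsilon,\delta)$-DP release and a $T$-query modeler achieve simple regret at most $4\eta$ with probability at least $3/4$, for every dataset with $D_\eta\le D$ and every $f$ of norm at most $1$.

(a) If $\eta\le\sigma$, then $T\ge cn/\eta^2$.

(b) If $\eta>\sigma$, then
$$T\ge c\min\Big\{\frac n{\eta^2},\ \frac D{\eta^2}+\frac{\sigma^2D^2}{\eta^4\log n}\Big\}.$$

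Exhaustive search uses $O(nL/\eta^2)$ queries and needs no release. Theorems 1–3 therefore establish (1).

The larger privacy term for GP sample paths is also necessary.

**Theorem 4.** Take the SE kernel and $f\sim\mathcal{GP}(0,k)$. Let $n\ge C$, $d\ge C\log n$, $\delta\le\epsilon/n^3$ and $T\le\sqrt n$. For every $(\epsilon,\delta)$-DP release and every modeler, some dataset forces simple regret at least $c\min\{\sigma\sqrt d,1\}$ with probability at least $0.9$. This dataset has $D_\eta\le3(d+1)$ for all $\eta\ge\sigma^2d$.

### 3.5 Analysis and Discussion

Up to logarithmic factors, (1) describes three regimes. If $\eta>\sigma$ and $T_0<\sigma^{-2}$, privacy is free. If $\eta>\sigma$ and $T_0>\sigma^{-2}$, the cost grows quadratically in $T_0$. If $\eta<\sigma$, no release improves on exhaustive search in the worst case.

The quadratic regime arises because the curator must publish before any measurement is taken.

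**Theorem 5.** Assume (3), and let $\eta^{-2}$ be an integer. If the curator may send a second message after the measurements, then with probability at least $1-\beta$, simple regret $4\eta$ is achieved with $CL^3D_\eta/\eta^2$ queries. Moreover, for each fixed $f$ of norm at most $1$, the entire transcript, including every $y_t$, is $(\epsilon,\delta)$-DP. Here the probability includes the measurement noise.

Thus, for $n\ge D^2$ and $\eta$ at the threshold (3), one message requires $\tilde\Theta(D^2/\eta^2)$ queries, while $\tilde O(D/\eta^2)$ suffice with two.

## 4 Conclusion and Future Work

We have characterized the minimax query complexity of private outsourced BO and given an efficient protocol that attains it up to logarithmic factors. The exact powers of $L$ remain open, as does the window $\sigma<\eta<C_4\sigma L^{5/2}$. The quadratic lower bound uses input dimension comparable to $D$, so particular kernels in fixed dimension may admit better rates. Other open directions are cumulative regret, pure DP, and a curator who does not know the kernel.

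## A Proofs and Derivations

Let $\Phi$ have rows $\phi_i=\phi(x_i)$. Each argument involves finitely many feature vectors, so we work in their span. We use the identity
$$\Sigma_s=s^2\Phi(\Phi_S^\top\Phi_S+s^2I)^{-1}\Phi^\top .$$
It implies $(\Sigma_s)_{jj}\le s^2\tau_j(S)$ for $s\ge\eta$.

For the SE kernel we rescale the inputs so that $l=1$. Neighbors then differ by at most $\kappa$. The exponential series gives
$$k(x,x')=e^{-(\|x\|^2+\|x'\|^2)/2}(1+\langle x,x'\rangle)+k_2(x,x'),\tag{4}$$
where $k_2$ is a kernel with $k_2(x,x)\le\|x\|^4/2$. It also shows that $x\mapsto\langle\vartheta,x\rangle e^{-\|x\|^2/2}$ has norm $\|\vartheta\|$.

### A.1 Proof of Lemma 1

(a) Subsets of independent sets are independent. If $D_\eta>3\gamma_T$, take an independent set of size $\lfloor3\gamma_T\rfloor+1$ and query each member $\lceil\eta^{-2}\rceil$ times. By the chain rule, observations with noise variance $\eta^2$ gain at least $\frac12\log2>\frac13$ per member. Less noise only increases the total, which therefore exceeds $\gamma_T$. This is a contradiction.

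(b) Let $Q$ be independent. The $i$th diagonal entry of $K_{QQ}(K_{QQ}+\eta^2I)^{-1}$ is $\tau/(1+\tau)>1/2$, where $\tau=\tau_i(Q\setminus\{i\})$. By (4), $K_{QQ}$ is a matrix of rank at most $d+1$ plus a positive semidefinite matrix of trace at most $|Q|\eta^2/8$. Weyl's inequalities give $|Q|/2\le d+1+|Q|/8$. ∎

### A.2 Proof of Lemma 2

Part (a) is the resolvent identity $H_s-H_{2s}=3s^2H_{2s}(K_{SS}+s^2I)^{-1}$.

For the other parts, put
$$F=\Phi/s,\quad B=\Phi_S/s,\quad P=(I+B^\top B)^{-1},\quad G_b=B^\top(bI+BB^\top)^{-1}.$$
Take independent $w\sim\mathcal N(0,(I+BB^\top)^{-1})$, $\theta'\sim\mathcal N(0,P)$ and $\xi\sim\mathcal N(0,I_n)$. Set $\theta=3G_4w+\theta'$ and $u=F\theta+\xi$. Then $(su,sw)$ has the law (2).

In a singular direction of $B$ with singular value $z$, the variance of $3G_4w$ is
$$\frac{9z^2}{(4+z^2)^2(1+z^2)}\le\frac9{16}\cdot\frac1{1+z^2}.$$
Hence $P\preceq\operatorname{Cov}\theta\preceq\frac{25}{16}P$, which proves (b).

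For (c), interpolate linearly between the two feature matrices, and denote derivatives along this path by dots. Then $\|\dot B\|_F\le\|\dot F\|_F\le\kappa/s$. The precision matrix of $(w,\theta,u)$ is the matrix of the quadratic form
$$q=\|w\|^2+\|B^\top w\|^2+\|\theta'\|^2+\|B\theta'\|^2+\|\xi\|^2 .$$
Differentiating at fixed $(w,\theta,u)$ gives
$$\dot q/2=\langle B^\top w,\dot B^\top w\rangle+\langle B\theta',\dot B\theta'\rangle-3\langle P^{-1}\theta',\dot G_4w\rangle-\langle\xi,\dot F(\theta'+3G_4w)\rangle,\tag{5}$$
where
$$\dot G_b=(bI+B^\top B)^{-1}\big(b\dot B^\top-B^\top\dot BB^\top\big)(bI+BB^\top)^{-1}.\tag{6}$$

Write (5) in the standardized coordinates $(I+BB^\top)^{1/2}w$, $P^{-1/2}\theta'$ and $\xi$. We bound the Frobenius norms of its four terms in units of $\kappa/s$.

- The first two are each at most $1$.
- The fourth is at most $7/4$, since $\|3G_4\|\le3/4$.
- By (6), the third is at most
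$$12\sup_z\frac{\sqrt{1+z^2}}{4+z^2}\sup_z\frac1{(4+z^2)\sqrt{1+z^2}}+3\sup_z\frac{z\sqrt{1+z^2}}{4+z^2}\sup_z\frac z{(4+z^2)\sqrt{1+z^2}}\le\frac32+\frac34 .$$

These bounds sum to $6$. Lemma 4 (Section A.8) with $a=12\kappa/s$, followed by discarding $\theta$, proves (c). ∎

### A.3 Proofs of Theorem 1 and Lemma 3

Each pass through step 2 at least halves $|\mathcal A|/\nu$. There are therefore always at most $1+\log_2n$ passes.

*Privacy.* Regard all sampled indices and pairs as outputs. Given the earlier outputs, the index draws do not depend on the data.

Take $\alpha=1+2\log(1/\delta)/\epsilon\le3L/\epsilon$. By (3), Lemma 2(c) applies to every pair. Step 2 draws $O(C_1L^2)$ pairs and step 4 uses $O(L)$ scales. The total Rényi cost is at most
$$2160\,\epsilon L\sigma^2\cdot O\Big(\frac{C_1L^2}{\eta^2}+\frac1{C_2\sigma^2L}\Big)\le\frac\epsilon2 .$$
This gives $(\epsilon,\delta)$-DP.

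*Posterior variance.* By chi-squared concentration, with probability at least $1-\beta/4$, every average in step 2 is within a factor $1\pm\frac18$ of its mean. On this event Lemma 2(b) has two consequences. An index with $\tau_j\le1$ is removed, because $\frac98\cdot\frac{41}{16}<3$. A removed index has $\tau_j\le\frac{24}7-1<3$. Indices that are never removed enter $S$ in step 3, so finally $\tau_j\le3$ for all $j$.

*Size.* Draw $4D_\eta+1$ indices independently from $\mathcal A$. Call a draw *exposed* if its value of $\tau$, given the other draws, exceeds $1$. Exposed draws are distinct and form an independent set, so at most $D_\eta$ are exposed.

By exchangeability, a batch of $4D_\eta$ draws leaves an expected fraction below $1/4$ of $\mathcal A$ with $\tau_j>1$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $1/2$.

Once $\nu\ge CLD_\eta$, a pass contains enough independent batches that all of them fail with probability at most $\beta/(4+4\log_2n)$. If one succeeds, then on the event above $\nu$ is not doubled. Thus $\nu=O(LD_\eta)$ throughout, and $|S|=O(L^2D_\eta)$. ∎

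### A.4 Proof of Theorem 2

Condition on a set $S$ satisfying Lemma 3, and let $m=|S|$. The query bound follows from $T=mN$. Write $\bar y=f_S+e$ with $e\sim\mathcal N(0,I/N)$. The following estimates hold for all $j$ simultaneously, with probability at least $1-\beta/2$.

*Prediction error.* The bias is
$$f(x_j)-(H_\eta f_S)_j=\big\langle f,\ \eta^2(\Phi_S^\top\Phi_S+\eta^2I)^{-1}\phi_j\big\rangle .$$
The second vector has norm at most $\eta\sqrt{\tau_j}\le\sqrt3\eta$. Row $j$ of $H_\eta$ has norm at most $\sqrt{\tau_j}$, so $|(H_\eta e)_j|\le C\sqrt{L/N}\le\eta/20$. Also $\|e\|\le C\sqrt{(m+L)/N}\le\sqrt m$.

*Truncation error.* Lemma 2(a) gives $\mathbb EZ=H_\eta-H_{2s_{\max}}$, and
$$|(H_{2s_{\max}}\bar y)_j|\le\sqrt m\,\|\bar y\|/(4s_{\max}^2)\le\eta/20 .$$

*Sampling error.* Given $S$, the pairs in step 4 are independent of $\bar y$. We have $\operatorname{Var}U_j\le6s^2$. Since $f_S=sBf$, the standard deviation of $\langle V,\bar y\rangle$ given $\bar y$ is
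$$s\|(I+BB^\top)^{-1/2}\bar y\|\le s(s+\|e\|).$$
A product of two centered Gaussians is subexponential, with norm at most a constant times the product of their standard deviations. By (3), $r_s\ge L$. Bernstein's inequality and a sum over scales therefore give
$$|((Z-\mathbb EZ)\bar y)_j|\le C\sum_s(s+\|e\|)\sqrt{L/r_s}\le C\sqrt{C_2}\,\sigma\big(L^{5/2}+L^{3/2}\|e\|/\eta\big)\le\eta/20 .$$
The last inequality uses (3) and the choice of $N$.

Altogether $|(Z\bar y)_j-f(x_j)|\le2\eta$ for all $j$, so the regret is at most $4\eta$.

If $f\sim\mathcal{GP}(0,k)$, write $f(x_j)=\langle\zeta,\phi_j\rangle$ with $\zeta$ standard Gaussian. The bias and truncation error become $O(\eta\sqrt L)$. The matrix $(I+BB^\top)^{-1/2}B$ is a contraction of rank at most $m$, so $\|(I+BB^\top)^{-1/2}f_S\|\le Cs\sqrt{m+L}$. The sampling error becomes $O(\eta+\sigma L^{5/2}\sqrt{m+L})$, which gives the stated bound. ∎

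### A.5 Proof of Theorem 3

Group privacy over $\lfloor1/\epsilon\rfloor$ steps gives the following property.

**(P)** The release is $(1,3n^{-3})$-DP for moves of one input by distance at most $\sigma/2$.

#### Part (a) and the term $D/\eta^2$

Consider $M$ instances such that, in instance $j$, input $j$ has value in $(4\eta,5\eta]$ and all other inputs have value $0$. Suppose the release laws satisfy $P_j(O)\le e^{10}P_0(O)+1/8$ for one fixed law $P_0$. We claim that $T=\Omega(M/\eta^2)$ when $M$ is large.

Let $t_0=\lfloor1/(100\eta^2)\rfloor$. Let $E_j$ be the event that $j$ is recommended or queried more than $t_0$ times. This event is decided after seeing at most $t_0$ measurements of $j$. By Pinsker's inequality, replacing $f$ with $0$ changes its probability by at most $1/4$. Hence $E_j$ has probability at least $\frac38e^{-10}$ under $P_0$ and $f=0$. At most $1+T/t_0$ of these events occur together, which proves the claim.

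For (a), let instance $j\le n$ have $x_j=5\eta e_1$, all other inputs at $0$, and $f(x)=\langle e_1,x\rangle e^{-\|x\|^2/2}$. Here $D_\eta\le2$. Take $P_0$ from the all-zero dataset and apply (P) ten times.

For the term $D/\eta^2$, use one dataset with $x_j=5\eta e_j$ for $j<D$ and all other inputs at $0$. It has $D$ distinct points, so $D_\eta\le D$. Instance $j<D$ has $f(x)=\langle e_j,x\rangle e^{-\|x\|^2/2}$.

#### The quadratic term

Let $\eta>\sigma$ and $p=\lfloor D/6\rfloor-1$. We may assume $p\ge C_0\log n$ for a large constant $C_0$. Otherwise the quadratic term is $O(D/\eta^2)$ and is already covered.

Put $\lambda=40\eta/\sqrt p$. We may also assume
$$T\lambda^2\log n\le p/20000,\tag{7}$$
since otherwise $T\ge cD^2/(\eta^2\log n)$, which exceeds the required quadratic term.

**Step 1: the instance.** By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-cp}$, independent vectors $b_1,\dots,b_n\sim\mathcal N(0,I_p/p)$ satisfy
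$$\Big\|\sum_iz_ib_i\Big\|\ge\tfrac14\|z\|_2-9\sqrt{\tfrac{\log n}p}\,\|z\|_1\quad\text{for all }z\in\mathbb R^n.\tag{8}$$
Fix public vectors that satisfy (8) and $\|b_i\|\le2$.

Let $g_1,\dots,g_n,\zeta\sim\mathcal N(0,I_p)$ and a uniform index $J$ be independent. Write $\hat g_j=g_j/\|g_j\|$ and $a=1600\eta$. Let $\bar x_i$ be the projection of $a(g_i/\sqrt p,\,b_i)$ onto the ball of radius $3a$ in $\mathbb R^{2p}$. Define
$$x_i=\Big(\bar x_i,\sqrt{25a^2-\|\bar x_i\|^2}\Big),\qquad f(x)=\Big\langle\Big(\frac{\hat g_J}{40},\frac\zeta{4\sqrt p},0\Big),x\Big\rangle e^{(25a^2-\|x\|^2)/2},$$
padding with zeros to dimension $d$.

The map $g_i\mapsto x_i$ is $5a/(4\sqrt p)$-Lipschitz. All inputs have norm $5a$, so for small $\eta$, Lemma 1(b) in dimension $2p+1$ gives $D_\eta\le6p+6\le D$. The dataset and release are independent of $(J,\zeta)$.

Put $w_i=\langle g_i,\hat g_J\rangle$. With probability at least $0.99$, all of the following hold:

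- $\sqrt p/2\le\|g_i\|\le2\sqrt p$ for all $i$, and $\|\zeta\|\le2\sqrt p$;
- $|w_i|\le\sqrt p/4$ for all $i\ne J$;
- $10|\langle b_i,\zeta\rangle|\le\sqrt p/16$ for all $i$.

On this event the projections do nothing, $f$ has norm at most $1$, and $f(x_i)=\lambda(w_i+10\langle b_i,\zeta\rangle)$. Moreover, $f(x_J)$ exceeds every other value by at least $\lambda\sqrt p/8=5\eta$. The modeler therefore finds $J$ with probability at least $0.7$ from $Z$ and the measurements
$$y_t=\lambda\big(w_{i_t}+10\langle b_{i_t},\zeta\rangle\big)+\mathcal N(0,1).\tag{9}$$

**Step 2: replacing $\zeta$ by independent noise.** Let $\xi_i,\xi_i'$ be independent standard Gaussians, and put $v_i=(w_i+\xi_i)/\sqrt2$. Consider the measurements
$$y_t'=\sqrt2\lambda(v_{i_t}+\xi'_{i_t})+\mathcal N(0,\tfrac12).\tag{10}$$
We show that (9) can be simulated from (10).

Given $w$ and a fixed index sequence, the two measurement vectors have the same mean. Their covariances differ by
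$$\Gamma_{st}=100\lambda^2\langle b_{i_s},b_{i_t}\rangle-3\lambda^2\mathbf 1_{i_s=i_t}+\tfrac12\mathbf 1_{s=t}.$$
For nonzero $\omega\in\mathbb R^T$, let $z_i=\sum_{t:i_t=i}\omega_t$, so that $\|z\|_1^2\le T\|\omega\|^2$. By (8) and (7),
$$\omega^\top\Gamma\omega\ge\Big(\frac{100}{32}-3\Big)\lambda^2\|z\|_2^2+\Big(\frac12-\frac{8100\,T\lambda^2\log n}p\Big)\|\omega\|^2>0 .$$
So $\Gamma$ is positive definite for every index sequence.

The simulator answers $y_t'+y_t''$. It draws $y_t''$ from the conditional law of the last coordinate of $\mathcal N(0,\Gamma(i_1,\dots,i_t))$ given $y''_1,\dots,y''_{t-1}$.

To verify this under adaptivity, fix $(g_i)_i$, $J$, $Z$ and the modeler's coins. An answer vector $y$ then determines the index sequence. By the chain rule, the density of $(y',y'')$ at any pair with sum $y$ is the product of the two Gaussian densities for that sequence. Integrating over such pairs gives their convolution, which is the density of (9) at $y$.

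Hence some $T$-query algorithm finds $J$ from $Z$ and (10) with probability at least $0.7$. Call this experiment $\mathsf P$. Let $\mathsf Q$ be the same experiment with $v\sim\mathcal N(0,I_n)$ independent of $(Z,J)$. Under $\mathsf Q$, the success probability is $1/n$.

**Step 3: controlling adaptivity.** Let $h$ be the density of $v$ given $(Z,J)$ under $\mathsf P$, relative to $\mathcal N(0,I_n)$. It is smooth and positive. Define
$$I_i(Z,J)=\mathbb E_{\mathsf P}\big[(\partial_i\log h(v))^2\mid Z,J\big].$$

Write the $r$th measurement of index $i$ as $Y_{ir}+Y'_{ir}$, where
$$Y_{ir}=\sqrt2\lambda v_i+e_{ir}/2,\qquad Y_{ir}'=\sqrt2\lambda\xi_i'+e_{ir}'/2$$
and the $e_{ir},e'_{ir}$ are independent standard Gaussians.

Under $\mathsf Q$, apply Gram–Schmidt to $Y_{i1},\dots,Y_{iT},v_i$. This yields independent standard Gaussians $u_{i1},\dots,u_{i,T+1}$. Apply the same linear map to the primed variables to obtain $u'$. Since the map is triangular, the $r$th query to $i$ is equivalent to observing $(u_{ir}+u'_{ir})/\sqrt2$.

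For $r\le T$, the coefficient of $u_{ir}$ in $v_i$ is
$$\frac{\sqrt2\lambda\operatorname{Var}_{\mathsf Q}(v_i\mid Y_{i,<r})}{\sqrt{\operatorname{Var}_{\mathsf Q}(Y_{ir}\mid Y_{i,<r})}}\le2\sqrt2\lambda .$$
Under $\mathsf P$, the vector $u$ has relative density $h(v(u))$, while $u'$ remains independent and standard. The chain rule gives $\|\partial_{u_{ir}}\sqrt h\|^2\le2\lambda^2I_i(Z,J)$ in Gaussian $L^2$.

Let $N_i(Z)$ be the expected number of queries to $i$ under $\mathsf Q$, given $Z$. It does not depend on $J$, and $\sum_iN_i(Z)=T$. Apply Lemma 5 conditionally on $(Z,J)$, and average. The success probabilities differ by at least $1/2$, so
$$\frac14\le18\lambda^2\,\mathbb E\sum_iN_i(Z)I_i(Z,J)\le18\lambda^2T\;\mathbb E\max_i\frac1n\sum_jI_i(Z,j).\tag{11}$$

**Step 4: using privacy.** Realize $\xi_i=\langle g_i',\hat g_J\rangle$ with fresh $g_i'\sim\mathcal N(0,I_p)$. The vectors $g_i^\pm=(g_i\pm g_i')/\sqrt2$ are independent standard Gaussians, and $v_i=\langle g_i^+,\hat g_J\rangle$.

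Given $(w,Z,J)$, we have $v\sim\mathcal N(w/\sqrt2,I/2)$. Differentiating this Gaussian mixture gives
$$\partial_i\log h=\mathbb E[\sqrt2w_i-v_i\mid v,Z,J]=\mathbb E[\langle g_i^-,\hat g_J\rangle\mid v,Z,J].$$

Define $\mu_i=\mathbb E[g_i^-\mid Z,g_i^+,(g_r,g_r')_{r\ne i}]$, which does not depend on $J$. When $J=j\ne i$, these conditioning variables determine $v$ and $\hat g_j$. Jensen's inequality therefore gives
$$I_i(Z,j)\le\mathbb E[\langle\mu_i,\hat g_j\rangle^2\mid Z]\quad(j\ne i),\qquad I_i(Z,i)\le\mathbb E[\|g_i^-\|^2\mid Z].$$

Let $\Lambda=\|\sum_j\hat g_j\hat g_j^\top\|\le n$. The last expectation in (11) is at most
$$\tfrac1n\mathbb E\big[\Lambda\max_i\|\mu_i\|^2\big]+\tfrac1n\mathbb E\max_i\|g_i^-\|^2.\tag{12}$$
Since $C_0\log n\le p\le n$, standard bounds on the norms of Gaussian vectors and matrices give $\mathbb E\Lambda\le Cn/p$ and $\mathbb E\max_i\|g_i^-\|^2\le Cp$.

Hold $g_i^+$ and the other rows fixed. Moving $g_i^-$ by at most $\sigma\sqrt p/(2a)$ moves $x_i$ by at most $\sigma/2$. So (P) and Lemma 6 apply with $M=\lceil64a^2/\sigma^2\rceil\le C\eta^2/\sigma^2$. They bound (12) by
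$$\frac{CM}p+Cnp^{3/2}\big(n^{-3}+e^{-p/4}\big)+\frac{Cp}n\le C\Big(\frac{\eta^2}{\sigma^2p}+\frac pn\Big).$$

Substituting this and $\lambda^2=1600\eta^2/p$ into (11) yields
$$1\le CT\Big(\frac{\eta^4}{\sigma^2p^2}+\frac{\eta^2}n\Big).$$
Together with $T\ge cD/\eta^2$, this proves (b). ∎

### A.6 Proof of Theorem 4

Let $a=\min\{\sigma\sqrt d,c\}/(12\sqrt{\log n})$. Take $x_i=ag_i/\sqrt d$ with independent $g_i\sim\mathcal N(0,I_d)$. By (4),
$$f(x)=e^{-\|x\|^2/2}(\zeta_0+\langle\zeta,x\rangle)+f_2(x),$$
where $\zeta_0,\zeta$ are standard Gaussian and $f_2\sim\mathcal{GP}(0,k_2)$. Given $f$, the variables $w_i=\langle g_i,\zeta\rangle/\|\zeta\|$ are independent standard Gaussians.

With probability $1-o(1)$ as $n\to\infty$, we have $\|x_i\|\le2a$ for all $i$, $\|\zeta\|/\sqrt d\in[\frac12,2]$, $\max_iw_i\ge1.3\sqrt{\log n}$, and
$$f(x_i)=\zeta_0+a\frac{\|\zeta\|}{\sqrt d}w_i+O\big(a^2\sqrt{\log n}\big)\quad\text{for all }i.$$

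Let $E_i$ be the event that $i$ is ever queried or recommended. It is decided before any measurement of $i$ is seen, so it depends on $x_i$ only through $Z$. Except with probability $O(n^{-3})$, resampling $w_i$ moves $x_i$ by at most $6a\sqrt{(\log n)/d}\le\sigma/2$. By (P),
$$P\big(E_i,\ w_i>1.2\sqrt{\log n}\big)\le e\,n^{-0.72}P(E_i)+O(n^{-3}).$$
Since $\sum_iP(E_i)\le\sqrt n+1$, these probabilities sum to $o(1)$.

The regret is therefore at least $(0.05-O(a))\,a\sqrt{\log n}$ with probability $1-o(1)$. Averaging gives a fixed hard dataset with all $\|x_i\|\le2a$. Lemma 1(b) bounds its effective dimension. ∎

### A.7 Proof of Theorem 5

The first message is the set $S$ from steps 1–3 of Algorithm 1. Then repeat the following independently $\lceil C_1L\rceil$ times. The modeler queries each member of $S$ exactly $\eta^{-2}$ times, obtaining averages $\bar y$. The curator draws $U\sim\mathcal N(H_\eta\bar y,\Sigma_\eta+\eta^2I)$.

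The second message is the average of these vectors $U$, and the modeler recommends its largest coordinate. By Section A.4, each $U_j$ has bias at most $\sqrt3\eta$ and variance at most $7\eta^2$. The average is therefore uniformly $2\eta$-accurate with the required probability.

For privacy, use the notation of Section A.2 with $s=\eta$. Now set $w=\bar y/\eta\sim\mathcal N(Bf,I)$, $\theta=G_1w+\theta'$ and $u=F\theta+\xi$, so that $U=\eta u$. The precision form is $q=\|w\|^2+\|\theta'\|^2+\|B\theta'\|^2+\|\xi\|^2$, and
$$\dot q/2=\langle B\theta',\dot B\theta'\rangle-\langle P^{-1}\theta',\dot G_1w\rangle-\langle\xi,\dot F(\theta'+G_1w)\rangle .$$
By (6), its standardized Frobenius norm is at most $(1+\frac32+\frac32)\kappa/\eta$.

The mean $\mu=(Bf,G_1Bf,FG_1Bf)$ satisfies
$$q(\dot\mu)=\|\dot Bf\|^2+\|P^{-1/2}\dot G_1Bf\|^2+\|\dot FG_1Bf\|^2\le\big(1+\tfrac94+1\big)\kappa^2/\eta^2 .$$
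Lemma 4 again applies with $a=12\kappa/\eta$, and composition proceeds as in Section A.3. The deviations of individual measurements from their averages are independent of those averages and of the data. Publishing them costs no further privacy. ∎

### A.8 Auxiliary Results

**Lemma 4.** Let $\mathcal N(\mu_t,\Omega_t^{-1})$, $0\le t\le1$, be a smooth path with $\|\Omega_t^{-1/2}\dot\Omega_t\Omega_t^{-1/2}\|_F\le a$ and $\|\Omega_t^{1/2}\dot\mu_t\|\le a$. If $\alpha>1$ and $\alpha a\le1/4$, then the endpoints satisfy $R_\alpha\le5\alpha a^2$.

*Proof.* Change coordinates so that $\Omega_0=I$. Grönwall's inequality gives $I/2\preceq\Omega_t\preceq2I$. Hence the eigenvalues $z_j$ of $\Omega_1-I$ satisfy $\sum z_j^2\le4a^2$, and $\Delta=\mu_1-\mu_0$ satisfies $\|\Delta\|^2\le2a^2$. In an eigenbasis, direct integration gives
$$R_\alpha=\sum_j\Big[-\frac{\log(1+z_j)}2-\frac{\log(1-(\alpha-1)z_j)}{2(\alpha-1)}+\frac\alpha2\cdot\frac{(1+z_j)\Delta_j^2}{1-(\alpha-1)z_j}\Big].$$
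We have $\alpha|z_j|\le1/2$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. Thus $R_\alpha\le\frac\alpha2\sum z_j^2+\frac{3\alpha}2\|\Delta\|^2\le5\alpha a^2$. ∎

The next lemma is in the spirit of the revealment inequalities of O'Donnell et al. (2005) and Schramm and Steif (2010). Its potential function is inspired by the analysis of faulty quantum search in Regev and Schiff (2008). Its key feature is that query probabilities are computed under the reference measure.

**Lemma 5.** Let $u$ be a standard Gaussian vector under $\mathsf Q$, and have smooth positive relative density $h$ under $\mathsf P$. Let $u'$ be an independent standard Gaussian vector under both. An algorithm adaptively picks $T$ distinct coordinates $e$ and observes $(u_e+u_e')/\sqrt2$ for each. The laws of its transcript satisfy
$$\mathrm{TV}^2\le9\sum_e\mathsf Q(e\text{ is queried})\,\|\partial_e\sqrt h\|^2,$$
where the norm is that of Gaussian $L^2$.

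*Proof.* By convexity we may fix the algorithm's coins. All expectations are under $\mathsf Q$. Let $A_e$ average over coordinate $e$, and let $\Delta_e=I-A_e$.

After $t$ queries, define two functions of the unqueried coordinates:

- $\psi_t$ is the conditional expectation of $\sqrt h$ given those coordinates and the transcript;
- $\bar\psi_t$ is $\sqrt h$ averaged over the queried coordinates under the standard Gaussian law.

Put $\Xi=\sum_{e\text{ queried}}\|\Delta_e\sqrt h\|^2$.

Let $e$ be the next query. Then $\bar\psi_{t+1}=A_e\bar\psi_t$, and Jensen's inequality gives $\|\Delta_e\bar\psi_t\|\le\|\Delta_e\sqrt h\|$. By orthogonality,
$$0\le1-\|\bar\psi_T\|^2\le\Xi.\tag{13}$$

The next answer is a fresh standard Gaussian. The function $\psi_{t+1}$ is obtained by applying to $\psi_t$ the Ornstein–Uhlenbeck operator with correlation $1/\sqrt2$ in coordinate $e$, and evaluating at this answer. That operator fixes $A_e\psi_t$ and at least halves the squared norm of $\Delta_e\psi_t$. Averaging over the answer gives
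$$
\begin{aligned}
\mathbb E_t\|\psi_{t+1}-\bar\psi_{t+1}\|^2&\le\|\psi_t-\bar\psi_t\|^2-\|\Delta_e(\psi_t-\bar\psi_t)\|^2+\tfrac12\|\Delta_e\psi_t\|^2\\
&\le\|\psi_t-\bar\psi_t\|^2+\|\Delta_e\bar\psi_t\|^2 .
\end{aligned}
$$
Hence $\mathbb E\|\psi_T-\bar\psi_T\|^2\le\mathbb E\Xi$.

The transcript's likelihood ratio is $\mathbb E[h\mid\text{transcript}]$, which is at least $\|\psi_T\|^2$ by Jensen's inequality. Using (13),
$$\mathrm{TV}\le\mathbb E(1-\|\psi_T\|^2)_+\le\mathbb E(1-\|\bar\psi_T\|^2)+2\mathbb E\|\psi_T-\bar\psi_T\|\le\mathbb E\Xi+2\sqrt{\mathbb E\Xi}.$$
Since $\mathrm{TV}\le1$, it follows that $\mathrm{TV}\le3\sqrt{\mathbb E\Xi}$. The Gaussian Poincaré inequality $\|\Delta_e\sqrt h\|\le\|\partial_e\sqrt h\|$ completes the proof. ∎

**Lemma 6.** Let $g\sim\mathcal N(0,I_p)$, and let $Z$ be $(1,\delta')$-DP for moves of $g$ by distance at most $\rho$. Put $M=\lceil16p/\rho^2\rceil$ and $\mu=\mathbb E[g\mid Z]$. Then
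$$\mathbb E\big[\|\mu\|^2\mathbf 1_{\|\mu\|^2>9M}\big]\le Cp^{3/2}(\delta'+e^{-p/4}).$$

*Proof.* Write $g=M^{-1/2}\sum_{r=1}^Mg^{(r)}$ with independent standard Gaussian summands. By symmetry, $\mathbb E[g^{(1)}\mid Z]=\mu/\sqrt M$. Let $E=\{\|\mu\|^2>9M\}$ and $z(Z)=\mathbf 1_E\,\mu/\|\mu\|$. Then
$$3P(E)\le\mathbb E\langle z(Z),g^{(1)}\rangle_+ .$$

Let $\tilde Z$ be the output when $g^{(1)}$ is replaced by an independent copy. Except with probability $2e^{-p/2}$, both copies have norm at most $2\sqrt p$, so the replacement moves $g$ by at most $\rho$. Apply DP conditionally on the summands in that case, and Cauchy–Schwarz otherwise. This gives
$$3P(E)\le e\,\mathbb E\langle z(\tilde Z),g^{(1)}\rangle_++2\sqrt p\,(\delta'+e^{-p/4}).$$

The output $\tilde Z$ is independent of $g^{(1)}$ and has the law of $Z$. The first term on the right is therefore $eP(E)/\sqrt{2\pi}\le2P(E)$, so $P(E)\le2\sqrt p(\delta'+e^{-p/4})$. Finally,
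$$\mathbb E[\|\mu\|^2\mathbf 1_E]\le\mathbb E[\|g\|^2\mathbf 1_E]\le4pP(E)+2pe^{-p/4}.\qquad∎$$
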